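# Parallel Gaussian Process Optimization with Nearly Bayes-Optimal Batch Regret for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an unknown function from noisy evaluations made in batches of size $K$, where each batch is charged the regret of its best point. Contal, Buffoni, Robicquet and Vayatis bounded this batch cumulative regret through the maximum information gain. Such a bound does not say how far an algorithm is from the best possible one. We introduce the Gaussian Process Shortlist and Pure Exploration algorithm (GP-SL-PE). For every Gaussian prior on $N$ points, at a fixed noise level, its regret is within a polylogarithmic factor of the Bayes-optimal regret, up to a negligible additive term. It uses batches of $(1+\alpha)K+3$ points for any fixed $\alpha>0$ and runs in polynomial time. The proof also shows that $O(\log N)$ batches of size $n$ are almost as informative as any $n$ sequential evaluations, for all decision problems about the maximizer at once.

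## 1 Introduction

Many design problems ask for the maximum of a function whose evaluations are noisy and slow, but can be run side by side. The cost is then the number of batches, and a batch is as good as its best point. Contal et al. [1] formalized this objective as the batch cumulative regret. Their algorithm GP-UCB-PE combines one optimistic query with $K-1$ exploratory ones, and their bound gains a factor of order $\sqrt K$ on the sequential bound of [2].

This compares two upper bounds. It leaves open what $K$ parallel evaluations can achieve on a given prior, and whether a tractable algorithm achieves it. Other analyses of parallel algorithms [3,4,5] also rely on the maximum information gain, and the optimality results of [6] concern the worst case over a class of functions. Guarantees relative to the Bayes-optimal policy are available for independent arms [7] and for adaptive submodular objectives [8]. Neither covers a correlated Gaussian prior. Simulation Matching [9] imitates a sequential policy with batches, without a regret guarantee.

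We answer both questions for every Gaussian prior on a finite set, up to polylogarithmic factors and a few spare evaluations per batch. To our knowledge, this is the first guarantee for the batch cumulative regret relative to the Bayes-optimal policy.

The analysis rests on two facts about Gaussian measures. First, adaptive evaluations cannot move the probability of a convex event unless the same locations, chosen blindly, would detect that event in the first two moments of the observations (Lemma 2). The constant in this statement is absolute. Second, a polyhedron with few facets keeps most of its Gaussian mass when it is slightly shrunk, even if that mass is tiny (Lemma 6).

Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the guarantees and their proofs.

## 2 Problem Statement and Background

### 2.1 Sequential Batch Optimization

The domain $\mathcal X$ has $N\ge2$ points and $f\sim\mathcal N(\mu,\Sigma)$. The prior is known and arbitrary, except that $\Sigma(x,x)\le1$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. We put $\kappa=1+\sigma^{-2}$.

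At iteration $t=0,1,\dots$ a policy selects a batch $S_t$ using the earlier observations. A *sequential* policy sees each result before making its next query. Policies may be randomized. Ties are broken by a fixed order, and $x^\star$ is the maximizer of $f$.

### 2.2 Objective

Let $\Delta(x)=f(x^\star)-f(x)$ and $\Delta(S)=\min_{x\in S}\Delta(x)$. The batch cumulative regret is
$$R_T=\sum_{t<T}\Delta(S_t).$$
Let $R^\star_{T,K}$ be the infimum of $\mathbb ER_T$ over all policies with batches of size $K$.

We use a stronger benchmark. Let $\rho(n)$ be the infimum of $\mathbb E\Delta(\hat S)$ over sequential policies that make $n$ evaluations free of charge and then output a list $\hat S$ of at most $K$ points. The batch $S_t$ is such a list for $n=tK$, so
$$\sum_{t<T}\rho(tK)\le R^\star_{T,K}.\tag{1}$$

### 2.3 Gaussian Processes

Write $f=\mu+Bz$, where $z$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$ and $d=\operatorname{rank}\Sigma$. A *design* $A$ is a finite sequence of points, and $B_A$ denotes the corresponding rows of $B$. Put
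$$R=(\Sigma_{AA}+\sigma^2I)^{-1/2}B_A,\qquad V_A=R^\top R .$$
If $y_A$ are the observations, then $u=(\Sigma_{AA}+\sigma^2I)^{-1/2}(y_A-\mu_A)$ is standard Gaussian, and
$$u\mid z\sim\mathcal N(Rz,\,I-RR^\top),\qquad z\mid u\sim\mathcal N(R^\top u,\,I-V_A).\tag{2}$$
The posterior formula also holds when $A$ is chosen adaptively. The matrix $V_A\prec I$ increases with $A$.

Throughout, $C$ is an absolute constant that may change from line to line. We use four classical facts.

- **(F1)** Marginals of log-concave functions are log-concave. A law with a log-concave density with respect to $\gamma$ has covariance $\preceq I$ [10].
- **(F2)** Let $\xi$ be a real log-concave variable. If $\Pr(|\xi|\le b)\ge2/3$, then $\Pr(|\xi|>tb)\le2^{-t/2}$ for $t\ge1$ [11]. In particular $\mathbb E|\xi|\le Cb$ and $\mathbb E\xi^2\le C(\mathbb E|\xi|)^2$. Also $\Pr(\xi\ge\mathbb E\xi)\ge1/e$, and the density of $\xi$ is at most $1/\mathrm{sd}(\xi)$ [12].
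- **(F3)** For $z\sim\gamma$ and smooth $F$, $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E|\nabla F|$ [13]. For closed $P$, $\mathbb E\operatorname{dist}(z,P)^2\le2\log(1/\gamma(P))$ [14].
- **(F4)** A law with mean $c$ and covariance eigenvalues $\lambda_i$ has relative entropy at least $\frac12|c|^2+\frac12\sum_i(\lambda_i-1-\log\lambda_i)$ with respect to $\gamma$, since Gaussians maximize entropy.

## 3 Parallel Optimization Procedure

Fix $\alpha,\varepsilon\in(0,1)$ and a large absolute constant $C_0$. Set
$$\ell=\lceil C_0(\log(N/\varepsilon)+1/\alpha)\rceil,\qquad k=\lceil K/\ell\rceil .$$
Each batch consists of a shortlist and $k$ exploration points. Only the latter are used to update the posterior.

### 3.1 Cells of a List

For a list $Y\subseteq\mathcal X$, let $y^\star$ be the maximizer of $f$ in $Y$. Each *cell* $\{y^\star=y\}$ is a convex polyhedron. Under the current posterior, define
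$$p(y)=\Pr(y^\star=y),\qquad a(y,x)=\mathbb E\big[|f(y)-f(x)|\ \big|\ y^\star=y\big],$$
and $a(y,S)=\min_{x\in S}a(y,x)$. We call $y$ *heavy* if $p(y)\ge2e^{-\ell}$ and *light* otherwise. We write $r(S)$ for the posterior mean of $\Delta(S)$, and $\hat x$ for the maximizer of the posterior mean of $f$.

### 3.2 Pure Exploration

A *label* $Z$ is a function of $f$ with finitely many values, each taken on a convex set. Both $x^\star$ and $y^\star$ are labels.

Given weights $w\ge0$, an iteration of **Explore**$(Z,w)$ works as follows. Let $(\mu,\Sigma)$ be the current posterior. Let $p(j)$ be the probability of $Z=j$, and let $\mu_j,\Sigma_j$ be the mean and covariance of $f$ given $Z=j$. Put
$$Q=\sum_jw(j)p(j)\big[\Sigma-\Sigma_j+(\mu_j-\mu)(\mu_j-\mu)^\top\big].$$
Select $k$ points one at a time, with repetitions allowed, each giving the largest increase of
$$J(A)=\operatorname{tr}\big[(\Sigma_{AA}+\sigma^2I)^{-1}Q_{AA}\big].$$
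Then evaluate them together. For $w\equiv1$ we have $Q=2\operatorname{Cov}(\mathbb E[f\mid Z])$. The rule is then a batch form of entropy search [15], with a variance surrogate like that of [16].

### 3.3 GP-SL-PE

An *epoch* consists of $m$ iterations of Explore$(y^\star,w)$ with a fixed list $Y$ and fixed weights, which vanish at light points. The quantities $p$, $a$, $\hat x$ and $W=\sum_yp(y)w(y)$ are computed at the start of the epoch. Put
$$h(y,S)=\min\{w(y),a(y,S)\},\qquad h(y,\emptyset)=w(y).$$
Let $\bar h(S)$ be the posterior mean of $h(y^\star,S)$ at the end of the epoch.

> **Algorithm 1: GP-SL-PE.** For $m=0,1,2,4,8,\dots$ run the following phase.
>
> **Grow.** Start from $G=\emptyset$ and repeat $\ell$ times:
> 1. Add $\hat x$ to $G$.
> 2. Run an epoch with $Y=\mathcal X$ and $w(y)=a(y,G)$ at heavy points.
> 3. Build a set $S$ by $K\ell$ greedy steps that minimize $\bar h(S)$, and add it to $G$.
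>
> **Sift.** Run $\ell^6$ epochs with $Y=G$ and $w(y)=1/p(y)$ at heavy points.
>
> **Seed.** Start from $S=\{\hat x\}$. Repeat $\lfloor(1+\alpha/2)K\rfloor+1$ times, or until $r(S)=0$: draw a function from the posterior reweighted by $\Delta(S)$, and add its maximizer to $S$. Among $\ell$ independent runs, keep the set with the smallest $r(S)$. It is the shortlist during the next phase.

The phase $m=0$ takes no iterations. Grow builds a long list with small regret. Sift gathers data until a short list can replace it, and Seed finds such a list.

### 3.4 Numerical Complexity

Apart from posterior expectations and draws, an iteration needs polynomially many arithmetic operations. Section 4 treats these expectations as exact. Only the constants in its proofs change under the following tolerances:

- The heaviness threshold, and the numbers $p(y)$ and $a(y,x)$ at heavy points, are accurate within a factor 2.
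- Each greedy choice is optimal up to $e^{-\ell}W/(K(m+1))$.
- The value $r(S)$ is accurate within $e^{-\ell}$. When $r(S)\ge e^{-\ell}$, a draw of Seed is within $1/\ell$ of its law in total variation.

Heavy cells have probability at least $e^{-\ell}$ and weights are at most $e^\ell W$. By (F2) and (8) below, sampling from the Gaussian posterior meets these tolerances in time polynomial in $e^\ell$, $K$ and $t$, with negligible failure probability. For fixed $\alpha$, $e^\ell$ is polynomial in $N/\varepsilon$.

## 4 Regret Bounds

### 4.1 Main Result

**Theorem 1.** *For every prior as in Section 2.1 and every $K$, GP-SL-PE uses batches of at most $(1+\alpha)K+3$ points. For all $T$,*
$$\mathbb ER_T\ \le\ C\kappa\ell^{90}\sum_{t<T}\rho(tK)+\varepsilon T\ \le\ C\kappa\ell^{90}R^\star_{T,K}+\varepsilon T .$$

The exploration rule has a guarantee of its own, with no multiplicative loss in the risk.

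**Theorem 2.** *Let $Z$ be a label with entropy $\operatorname{Ent}(Z)$. Let $\mathcal D$ be the data from $m\ge1$ iterations of Explore$(Z,1)$, with any batch size $k$. Consider any finite set of decisions, any loss $h(Z,b)\in[0,1]$, and any sequential policy that outputs $\hat b$ after $n$ evaluations. Then*
$$\mathbb E\min_b\mathbb E[h(Z,b)\mid\mathcal D]\ \le\ \mathbb Eh(Z,\hat b)+C\sqrt{\Big(1+\frac{\kappa n}{k}\Big)\frac{\operatorname{Ent}(Z)}m}.$$

### 4.2 Discussion

With (1), Theorem 1 determines the optimal batch regret up to the stated losses. It is the regret of an oracle that, for each $t$ separately, makes $tK$ free sequential evaluations before choosing its batch. Any bound on the expected batch regret of another algorithm therefore transfers to GP-SL-PE.

In Theorem 2 the same data serve every loss and every competitor. Since $\operatorname{Ent}(x^\star)\le\log N$, about $\kappa\eta^{-2}\log N$ batches of size $n$ match $n$ sequential evaluations within $\eta$. The label may also be the set of the $j$ best points, or their ranking.

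GP-UCB-PE has no guarantee like Theorem 1. Fix $K\ge2$, let $z\sim\mathcal N(0,I_2)$, and let $T\to\infty$. Take $4K+4$ equally spaced unit vectors $x$ with $f(x)=\langle z,x\rangle/T$, and two probes with values $z_i-\log T$. One probe and one guess per batch give regret $O(T^{-1/2})$. With high probability the probes never enter the relevant region of [1]. The other points yield $O(1/T)$ nats in total, so the regret of GP-UCB-PE stays above a constant.

The mean and squared norm, which define our criterion, were used by De, Nadimpalli and Servedio to detect a convex truncation from independent samples [17]. Additive bounds on the mass near the boundary of a polyhedron are due to Nazarov [18], and to [19] for dilations. We need the relative bound of Lemma 6, because the regret of a good list comes from rare and thin cells. Seed adapts the sampling rule of $k$-means++ [20] and its analysis in [21].

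### 4.3 Proofs of the Main Result

We first prove Theorem 2, in a weighted form. We then reduce the regret of a list to a decision problem about a label.

For a convex set $\Omega\subseteq\mathbb R^d$ with $p=\gamma(\Omega)>0$, let $c$ and $\Gamma$ be the mean and covariance of $z$ given $\Omega$. Define
$$J_\Omega(A)=\operatorname{tr}[V_A(I-\Gamma+cc^\top)]=\operatorname{tr}\big(I-\operatorname{Cov}(u\mid\Omega)\big)+|\mathbb E[u\mid\Omega]|^2,\tag{3}$$
where the equality follows from (2). Since $\Gamma\preceq I$, $J_\Omega$ increases with $A$. The criterion of Explore is $J=\sum_jw(j)p(j)J_{\{Z=j\}}$.

The first lemma holds for every outcome, which lets us apply it to adaptive designs.

**Lemma 1.** *Let $L>0$ be a smooth log-concave probability density with respect to $\gamma$, with $L$ and $\nabla L$ bounded. Suppose that $L\gamma$ has mean $b$ and covariance $S$, with $\delta=\operatorname{tr}(I-S)\le1/100$. Then for all $u$,*
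$$L(u)\le\exp\big(\langle b,u\rangle-|b|^2/2+18\sqrt\delta\big).$$

*Proof.* Let $H(v)=\log L(b+v)-\langle b,v\rangle-|b|^2/2$. This function is concave, and $\nu=e^H\gamma$ is the centered version of $L\gamma$. We must show that $H^*=\sup H\le18\sqrt\delta$.

Integration by parts gives $\mathbb E_\nu\nabla H=0$ and $\mathbb E_\nu\langle\nabla H(v),v\rangle=-\delta$. By concavity,
$$H(v')\le H(v)+\langle\nabla H(v),v'-v\rangle.\tag{4}$$
Averaging over $v\sim\nu$ gives $\mathbb E_\nu[H^*-H]\le\delta$. Hence the closed convex set $U=\{H\ge H^*-\sqrt\delta\}$ has $\nu(U)\ge1-\sqrt\delta\ge0.9$.

For a unit vector $\theta$, the variance of $\langle\theta,v\rangle$ under $\nu$ is at least $1-\delta$, by (F1). So (F2) gives $\nu(\langle\theta,v\rangle>0.1)\ge1/e-0.2>0.1$. By separation, $U$ contains the centered ball of radius $0.1$.

In (4), take $v'$ of length $0.1$ in the direction of $-\nabla H(v)$. Then
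$$0.1\,|\nabla H(v)|\le\sqrt\delta-\langle\nabla H(v),v\rangle,$$
so $\mathbb E_\nu|\nabla H|\le11\sqrt\delta$. By (F3) applied to $e^H$, the total variation distance between $\nu$ and $\gamma$ is at most $7\sqrt\delta$. Therefore
$$1\ge e^{H^*-\sqrt\delta}\gamma(U)\ge e^{H^*-\sqrt\delta}(1-8\sqrt\delta),$$
which gives $H^*\le18\sqrt\delta$. ∎

**Lemma 2.** *For any sequential policy with transcript $\mathcal F$ and random design $A$,*
$$\mathbb E\big(p-\Pr(\Omega\mid\mathcal F)\big)_+\le Cp\sqrt{\mathbb EJ_\Omega(A)}.$$
*Both expectations are under the unconditioned prior.*

*Proof.* Let $A_i$, $\mathcal F_i$ and $M_i$ be the design, transcript and posterior mean of $z$ after $i\le n$ evaluations. The random seed is included in $\mathcal F_0$. Let $\tau$ be the last $i$ with $J_\Omega(A_i)\le1/100$. It is a stopping time, because $A_{i+1}$ is known at time $i$. Put
$$L_i=\Pr(\Omega\mid\mathcal F_i)/p,\qquad v=c^\top V_{A_\tau}c,\qquad\Lambda=e^{\langle c,M_\tau\rangle-v/2}.$$
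For a fixed design, $\Pr(\Omega\mid u)/p$ is log-concave by (F1), and it has the regularity required by Lemma 1 because $V_A\prec I$. The posterior is the same function of the observations for an adaptive design. So Lemma 1 and (3) give
$$L_\tau\le\Lambda\exp\big(18\sqrt{J_\Omega(A_\tau)}\big).\tag{5}$$

Conditioning $\exp(\theta\langle c,z\rangle-\theta^2|c|^2/2)$ on $\mathcal F_\tau$, for $\theta=1,2$, gives $\mathbb E\Lambda=\mathbb E[\Lambda^2e^{-v}]=1$. Hence
$$\mathbb E[(\Lambda-e^v)^2e^{-v}]=\mathbb Ee^v-1 .$$
As $0\le v\le J_\Omega(A_\tau)\le1/100$, we get $\mathbb E|\Lambda-1|\le C\sqrt{\mathbb Ev}$. Since $\mathbb EL_\tau=1$, inequality (5) yields
$$\mathbb E(1-L_\tau)_+=\mathbb E(L_\tau-1)_+\le C\sqrt{\mathbb EJ_\Omega(A)}.$$
Finally, $(1-L_n)_+\le(1-L_\tau)_++\mathbf 1\{\tau<n\}$, and
$$\Pr(\tau<n)\le\min\{1,100\,\mathbb EJ_\Omega(A)\}\le10\sqrt{\mathbb EJ_\Omega(A)}.\qquad∎$$

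Next we show that the criterion cannot remain large for many batches.

**Lemma 3.** *Let $\varphi(\Omega)=p\,[\operatorname{tr}(I-\Gamma)-|c|^2+4\log(1/p)]$. Let $\varphi'(\Omega)$ be the same quantity for the posterior after a fixed design $A$. Then $\varphi\ge0$ and $\mathbb E\varphi'\le\varphi-pJ_\Omega(A)$.*

*Proof.* Nonnegativity follows from (F1) and (F4). The first two terms of $\varphi$ sum to $\mathbb E[\mathbf 1_\Omega(d-|z|^2)]$. In $\varphi'$, the vector $z$ is replaced by $z'=(I-V_A)^{-1/2}(z-R^\top u)$. By (2),
$$\mathbb E[|z'|^2\mid z]=|z|^2-z^\top V_Az+\operatorname{tr}V_A .$$
So these two terms decrease in expectation by $p\operatorname{tr}[V_A(I-\Gamma)]-p\,c^\top V_Ac$.

The last term decreases in expectation by $4p$ times the relative entropy of the law of $u$ given $\Omega$. By (F4), this is at least $2p\,c^\top V_Ac$. ∎

The greedy step follows the weak submodularity argument of [22].

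**Lemma 4.** *The design $A_k$ chosen by Explore satisfies $\max_{|A|\le n}J(A)\le(1+\kappa n/k)J(A_k)$.*

*Proof.* Write $J(A)=\operatorname{tr}(V_AD)$ with $D\succeq0$. After $i$ greedy steps, let $P=I-V_{A_i}$, and let $b_x$ be the row of $B$ at $x$. Adding $x$ gains
$$\frac{b_x^\top PDPb_x}{\sigma^2+b_x^\top Pb_x}\ge\frac{b_x^\top PDPb_x}{\sigma^2+1}.$$
Adding all of $A$ gains at most $\sigma^{-2}\sum_{x\in A}b_x^\top PDPb_x$. By monotonicity,
$$J(A)-J(A_k)\le\kappa n\,[J(A_{i+1})-J(A_i)].$$
Sum over $i<k$. ∎

**Lemma 5.** *In the setting of Theorem 2, use Explore$(Z,w)$ and a loss with $0\le h(j,b)\le w(j)$. Put $W=\mathbb Ew(Z)$ and $\Phi=\sum_jw(j)\varphi(\{Z=j\})$. Then the conclusion holds with error term*
$$C\sqrt{(1+\kappa n/k)\,W\Phi/m}.$$

*Proof.* Let $\mathcal D_t$ be the data after $t$ batches. Let $\beta_t=\min_b\mathbb E[h(Z,b)\mid\mathcal D_t]$ and $W_t=\mathbb E[w(Z)\mid\mathcal D_t]$. Let $J_t$ be the criterion value of the next batch. By Lemma 3, some $t<m$ has $\mathbb EJ_t\le\Phi/m$.

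Run the sequential policy on the same $f$ with fresh noise, without showing it $\mathcal D_t$. Given $\mathcal D_t$, it is a sequential policy for a Gaussian prior. If $\mathcal F$ is its transcript, then
$$\mathbb E[h(Z,\hat b)\mid\mathcal D_t,\mathcal F]\ge\beta_t-\sum_jw(j)\big(\Pr(Z=j\mid\mathcal D_t)-\Pr(Z=j\mid\mathcal D_t,\mathcal F)\big)_+ .$$
Apply Lemma 2 to each $j$, then Cauchy–Schwarz, then Lemma 4. The sum has conditional mean at most $C\sqrt{(1+\kappa n/k)W_tJ_t}$. Take expectations, using Cauchy–Schwarz, $\mathbb EW_t=W$ and $\mathbb E\beta_m\le\mathbb E\beta_t$. ∎

For $w\equiv1$, the terms $\mathbb E[\mathbf 1_{\{Z=j\}}(d-|z|^2)]$ sum to zero. So $\Phi=4\operatorname{Ent}(Z)$, and **Theorem 2 follows**.

For other weights we must control each cell separately. From now on, $\ell$ exceeds any absolute constant we need, and $2N\le e^\ell$.

**Lemma 6.** *Let $\Omega$ be an intersection of at most $e^\ell$ half-spaces, with $\gamma(\Omega)\ge e^{-\ell}$. Put $\Omega_s=sc+(1-s)\Omega$. Then*
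$$\gamma(\Omega_s)\ge(1-\ell^4s)\,\gamma(\Omega)\quad(0\le s<1),\qquad\operatorname{tr}(I-\Gamma)\le\ell^4 .$$

*Proof.* By (F1), $\log\gamma(\Omega_s)$ is concave in $s$. A change of variables shows that its derivative at $0$ is $-\operatorname{tr}(I-\Gamma)$. Both claims therefore follow from
$$\gamma(\Omega_{1/(2\ell)})\ge\exp(-C\ell^2\log\ell).\tag{6}$$

*Step 1: rescaling the thin directions.* Let $\Gamma'$ be $\Gamma$ with each eigenvalue $\lambda_i$ replaced by $\min\{1,2\lambda_i\}$, and let $\gamma'=\mathcal N(c,\Gamma')$. Jensen's inequality under $\gamma(\cdot\mid\Omega)$ gives
$$\log\frac{\gamma'(\Omega)}{\gamma(\Omega)}\ge\frac{|c|^2}2+\frac12\sum_{\lambda_i<1/2}\Big(\lambda_i-\frac12-\log(2\lambda_i)\Big)\ge0 .$$
For $\lambda\le1/2$ we have $\lambda-1-\log\lambda\ge\frac14\log(1/\lambda)$. So (F4) gives $|c|^2\le2\ell$ and $\det\Gamma'\ge e^{-8\ell}$. Comparing $\gamma'$ with $\mathcal N(c,I)$ and using Cauchy–Schwarz, we get $\gamma'(E)\le e^{5\ell}\gamma(E)^{1/2}$ for every Borel set $E$.

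Write $\Omega-c=\{v:\langle\beta_i,v\rangle\le1\ \forall i\}$. Given $\Omega$, the variable $1-\langle\beta_i,z-c\rangle$ is nonnegative and log-concave with mean 1. So $\beta_i^\top\Gamma\beta_i\le C$ by (F2). Thus $P=\Gamma'^{-1/2}(\Omega-c)$ has the form $\{v:\langle b_i,v\rangle\le1\ \forall i\}$, with $|b_i|\le C$ and $\gamma(P)\ge e^{-\ell}$. It suffices to prove the bound (6) for the set $(1-\frac1{2\ell})P$.

*Step 2: few constraints are active.* Fix $t\in[\frac12,1]$. Let $\pi(z)$ be the nearest point of $tP$, and let $\psi(t)=\mathbb E|z-\pi(z)|^2$. Let $\Pi(z)$ be the orthogonal projection onto the span of the $b_i$ active at $\pi(z)$, and let $j(z)$ be its rank.

The map $z-\pi(z)$ is Lipschitz. Its value lies in this span, and its derivative is $\Pi(z)$ almost everywhere. Integration by parts, as in [23], gives
$$\mathbb Ej=\mathbb E\langle z,z-\pi(z)\rangle\le\sqrt{\psi\;\mathbb E|\Pi(z)z|^2}.$$
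At most $e^{j\ell}$ subspaces of dimension $j$ are spanned by the $b_i$. Using $x_+\le4e^{x/4}$,
$$\mathbb E\big(|\Pi(z)z|^2-9\ell j(z)\big)_+\le4\sum_{j\ge1}e^{j\ell}\,2^{j/2}e^{-9j\ell/4}\le1 .$$
Hence $(\mathbb Ej)^2\le\psi(9\ell\,\mathbb Ej+1)$, and so
$$\mathbb Ej\le10\ell(\psi+1).\tag{7}$$

Differentiating $t^2\operatorname{dist}(z/t,P)^2$ gives $\psi'(t)=\frac2t(\psi-\mathbb Ej)\ge-40\ell(\psi+1)$. Also $\psi(1)\le2\ell$ by (F3). At $t=1-1/\ell$ we therefore have $\psi\le C\ell$, and $\mathbb Ej\le C\ell^2$ by (7).

*Step 3: contracting toward the polyhedron.* Keep $t=1-1/\ell$. The set $E$ on which $j(z)\le C\ell^2$ and $|z-\pi(z)|\le C\sqrt\ell$ has measure at least $1/2$. Consider the map
$$z\mapsto\pi(z)+\ell^{-2}(z-\pi(z)).$$
It is injective, and its Jacobian is $\ell^{-2j(z)}$. It does not increase $|z|$, because $0\in tP$. So the image of $E$ has measure at least $\frac12\ell^{-C\ell^2}$. This image lies within $C\ell^{-3/2}$ of $tP$. Since $|b_i|\le C$, it is contained in $(1-\frac1{2\ell})P$. ∎

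We deduce that a cell controls the regrets of all points at once.

**Lemma 7.** *Let $y$ be a heavy point of a list $Y$, and put $g(y)=\mathbb E[\Delta(y)\mid y^\star=y]$. Conditionally on $y^\star=y$:*

*(a) For $0<\eta\le1/4$, with probability at least $1-2\eta$,*
$$a(y,x)\le C\ell^4\eta^{-2}\big(\Delta(x)+g(y)\big)\quad\text{for all }x .$$

*(b) For all $x$, $\ \mathbb E\big(|f(y)-f(x)|-C\ell\,a(y,x)\big)_+\le e^{-2\ell}a(y,x)$.*

*Moreover:*

*(c) For every fixed list $S$, $\ \sum_{y\text{ heavy}}p(y)a(y,S)\le C\ell^4\big(r(S)+r(Y)\big)$.*

*Proof.* Part (b) follows from (F2).

For (a), put $v=g(y)/\eta$ and $\xi_x=f(y)-f(x)+v$. Let $\Omega$ be the part of the cell on which all $\xi_x\ge0$, that is, on which $\Delta(y)\le v$. By Markov's inequality it carries at least a fraction $1-\eta$ of the cell, so Lemma 6 applies to it.

Let $b_x=\mathbb E[\xi_x\mid\Omega]$ and $s=\eta\ell^{-4}$. The set $\Omega_s$ carries at least a fraction $1-2\eta$ of the cell. Since $\xi_x$ is affine and nonnegative on $\Omega$, we have on $\Omega_s$
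$$sb_x\le\xi_x\le\Delta(x)+v\quad\text{for all }x .$$
Also $|f(y)-f(x)|\le v+9b_x$ with conditional probability at least $\frac34\cdot\frac89=\frac23$. So $a(y,x)\le C(v+b_x)$ by (F2), which proves (a).

For (c), take $\eta=1/4$ in (a), take expectations, and use $\sum_yp(y)g(y)=r(Y)$. ∎

Light cells cost little. Under any posterior, $\Delta(\hat x)\le2\max_x|f(x)-\mathbb Ef(x)|$. Hence
$$\mathbb E\Delta(\hat x)^2\le4N,\qquad\mathbb E[\Delta(\hat x)\mathbf 1\{y^\star\text{ light}\}]\le\zeta:=3Ne^{-\ell/2}.\tag{8}$$

Now fix a phase with parameter $m$, and an integer $n$ such that
$$n=0\qquad\text{or}\qquad m\ge\ell^{17}(1+\kappa n/k).\tag{9}$$
Let $\hat S$ be the list of at most $K$ points returned by a sequential policy with $n$ evaluations, run separately on the same $f$. Write $\hat\rho=\mathbb E\Delta(\hat S)$.

**Lemma 8.** *Consider an epoch of this phase. With expectations conditional on the data at its start,*
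$$\mathbb E\min_{|S|\le K}\bar h(S)\le C\ell^{16}\,\mathbb E[\Delta(\hat S)+\Delta(Y)]+3\ell^{-6}W.\tag{10}$$
*If a random list $S'$ contains $\hat x$ and satisfies $a(y,S')\le w(y)$ at all heavy points, then*
$$\mathbb E\Delta(S')\le\mathbb E\Delta(Y)+C\ell\,\mathbb Eh(y^\star,S')+e^{-\ell}W+\zeta.\tag{11}$$

*Proof.* Apply Lemma 7(a) with $\eta=\ell^{-6}$, and use $h\le w$ on the exceptional event. This bounds $\mathbb Eh(y^\star,\hat S)$ by the right side of (10), with 2 in place of 3.

If $n=0$, then $\hat S$ is independent of $f$ and (10) follows. Otherwise, Lemma 6 gives $\Phi\le2\ell^4W$. By (9), the error term of Lemma 5 is then at most $\ell^{-6}W$.

For (11), use (8) on light cells. On a heavy cell $y$, let $x\in S'$ attain $a(y,S')$. Then $\Delta(S')\le\Delta(Y)+|f(y)-f(x)|$. Bound the excess of the last term over $C\ell\,a(y,x)$ by summing Lemma 7(b) over all $x$ with $a(y,x)\le w(y)$. ∎

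We can now analyze the three steps of a phase.

**Lemma 9.** *At the end of Grow, $|G|\le2K\ell^2$ and $\mathbb E\Delta(G)\le C\ell^{17}(\hat\rho+\zeta)$.*

*Proof.* The size bound is immediate. Condition on the start of an epoch. Here $\Delta(Y)=0$, and $W\le C\ell^4r(G)$ by Lemma 7(c).

The function $\bar h(\emptyset)-\bar h(\cdot)$ is monotone and submodular. By [24], the greedy set $S$ satisfies
$$\bar h(S)\le\min_{|S''|\le K}\bar h(S'')+e^{-\ell}\bar h(\emptyset),$$
and $\mathbb E\bar h(\emptyset)=W$. Apply (11) to $S'=G\cup S$, then (10):
$$\mathbb E\Delta(G\cup S)\le C\ell^{17}\,\mathbb E\Delta(\hat S)+C\ell^{-1}r(G)+\zeta .$$
The coefficient of $r(G)$ is at most $1/3$, and initially $r(G)\le2\sqrt N$. Take expectations and iterate $\ell$ times. ∎

**Lemma 10.** *At the end of Sift there is a list $S^\circ$, determined by the data, with $|S^\circ|\le K(1+1/\ell)+1$ and $\mathbb E\Delta(S^\circ)\le C\ell^{40}(\hat\rho+\zeta)$.*

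*Proof.* Condition on the start of an epoch. Put $v=\mathbb E[\Delta(\hat S)+\Delta(G)]+\zeta$ and $\lambda=\ell^{22}v/|G|$. Scaling the weights does not change Explore, so we analyze the epoch with $w(y)=\lambda/p(y)$ at heavy points. Then $W\le\ell^{22}v$.

Let $S$ minimize $\bar h$ over lists of at most $K$ points. By (10),
$$\mathbb E\bar h(S)\le C\ell^{16}v=C\ell^{-6}\lambda|G| .$$
Let $U$ be the set of heavy points with $a(y,S)>w(y)$, and let $S'=S\cup U\cup\{\hat x\}$. Since $a(y,y)=0$, inequality (11) applies and gives $\mathbb E\Delta(S')\le C\ell^{17}v$.

It remains to find an epoch in which $U$ is small. Say that a heavy point *drops* if its probability at the end of the epoch is below $p(y)/2$. A point of $U$ that does not drop contributes at least $\lambda/2$ to $\bar h(S)$. Hence
$$\mathbb E|U|\le C\ell^{-6}|G|+\mathbb E[\text{number of drops}].$$

Across epochs, $q=p(y)+e^{-\ell}$ is a martingale, and a drop multiplies it by at most $2/3$. For all $x>0$,
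$$\log x\le x-1-C^{-1}\mathbf 1\{x\le2/3\}.$$
Since $\log q\in[-\ell,1]$, each point has at most $C\ell$ future drops in expectation, given any history.

Split the epochs into $\ell$ blocks of length $\ell^5$. Given the history before a block, the average of $\mathbb E|U|$ over that block is at most $C\ell^{-4}|G|\le CK\ell^{-2}$. So, with conditional probability at least $1-1/e$, some epoch of the block has $|U|\le K/\ell$.

Let $S^\circ$ be the list $S'$ of the first such epoch. If there is none, which has probability at most $e^{-\ell}$, take the final $\{\hat x\}$. Bound $\mathbb E\Delta(S^\circ)$ by $\zeta$ plus the sum of $\mathbb E\Delta(S')$ over all $\ell^6$ epochs, and apply Lemma 9. ∎

The algorithm does not need to know $S^\circ$.

**Lemma 11.** *Under any posterior, and for any list $Y$ with $|Y|\le K(1+1/\ell)+1$, the output $S$ of Seed satisfies $\mathbb Er(S)\le2\ell^{25}(r(Y)+\zeta)$.*

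*Proof.* Use Lemma 7(a) with $\eta=\ell^{-10}$, and write its factor as $C_1\ell^{24}$. Call a heavy $y\in Y$ *covered* if $a(y,S)\le C_1\ell^{24}g(y)$.

A draw *succeeds* if it falls in the cell of an uncovered heavy point and in the event of Lemma 7(a). Its maximizer has zero regret under the drawn function, so it covers that point. There are thus at most $|Y|$ successes.

The probability of failure is $\mathbb E[\Delta(S)\mathbf 1_{\rm failure}]/r(S)$. On the cell of $y$, use $\Delta(S)\le\Delta(y)+|f(y)-f(x)|$ with $x\in S$ attaining $a(y,S)$. The numerator has three parts:

- Light cells contribute at most $\zeta$.
- Covered cells contribute at most $(1+C_1\ell^{24})\,r(Y)$.
- Exceptional events contribute at most $r(Y)+C\sqrt\eta\sum_{y\text{ heavy}}p(y)a(y,S)$, by Cauchy–Schwarz and (F2). By Lemma 7(c), this is at most $2r(Y)+C\ell^{-1}r(S)$.

So, while $r(S)>\ell^{25}(r(Y)+\zeta)$, each draw fails with probability at most $C/\ell$. The expected number of failures during this time is at most $CK/\ell$.

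With probability at least $1-1/e$, the threshold is therefore reached within $K(1+C/\ell)+1$ draws. Seed allows this many, since $\ell\ge C_0/\alpha$. All $\ell$ runs miss the threshold with probability at most $e^{-\ell}$, and even then $r(S)\le2\sqrt N$. ∎

**Proof of Theorem 1.** A batch has at most $(1+\alpha/2)K+2$ shortlist points and $K/\ell+1$ exploration points. This gives the stated size.

Combine Lemmas 10 and 11, and take the infimum over sequential policies. Whenever (9) holds, the shortlist $S$ produced by a phase satisfies
$$\mathbb E\Delta(S)\le C\ell^{65}(\rho(n)+\zeta)\le C\ell^{65}\rho(n)+\varepsilon,$$
where the last step holds for large $C_0$.

Let $q=\lceil\kappa\ell^{25}\rceil$. At iteration $t$, take $n=K\lfloor t/q\rfloor$. If $n=0$, then (9) holds. Otherwise $t\ge q$. A phase lasts at most $2\ell^6m$ iterations, so the last completed phase has $m\ge t/(8\ell^6)$. Also
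$$\ell^{17}(1+\kappa n/k)\le2\kappa\ell^{18}t/q\le2t\ell^{-7}\le m,$$
so (9) holds again. Thus $\mathbb E\Delta(S_t)\le C\ell^{65}\rho(K\lfloor t/q\rfloor)+\varepsilon$.

Sum over $t<T$. Each value of $\lfloor t/q\rfloor$ occurs at most $q$ times, which proves the first inequality. The second follows from (1). ∎

## 5 Conclusion

The batch cumulative regret of [1] can be brought within a polylogarithmic factor of its Bayes-optimal value for every Gaussian prior on a finite set. The reason is the convexity of the event that a given point is best. For such events, a batch chosen from first and second moments makes progress whenever a sequential policy could.

Theorem 1 is a structural result. Its exponent has not been optimized and is far too large to guide practice, and we report no experiments. The exponent would improve with a sharp form of Lemma 6, for which cubes suggest the order $\ell^2$. We leave open whether a polynomial-time policy can compete with $R^\star_{T,K}$ using exactly $K$ points per batch.
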